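\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\title{Exact Gradient-Free Ensemble Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
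Ensemble versions of Langevin dynamics try to avoid the gradient of the potential by letting $N$ particles share its values. For non-Gaussian targets, the schemes in use are biased at finite $N$. We characterize the gradient-free diffusions that preserve a prescribed ensemble density for every target, and we draw two conclusions.

If the particles are to be independent at equilibrium, exactness forces instability: on some well-conditioned log-concave target in $\RR^d$, the diffusion coefficient has relative variance $\exp(\widetilde\Omega(d/\log^2N))$. If the particles are tethered to each other, the obstruction disappears. We construct an explicit gradient-free diffusion with bounded noise that is exact for every locally Lipschitz potential and every $N\ge2$. For smooth potentials, convex or not, its spectral gap is at least a universal constant times that of Langevin dynamics. Once $N\ge d$, its force obeys the same mean-square bound as the true gradient, up to a constant.
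\end{abstract}

\maketitle

\section{Introduction}

Much of Bayesian computation comes down to drawing samples from a density that is known up to a constant,
\[
p(x)\propto e^{-f(x)},\qquad x\in\RR^d .
\]
In inverse problems and data assimilation, $f$ often comes from a simulator that returns values but no derivatives. We call $f$ $L$-smooth if $\nabla f$ is $L$-Lipschitz.

Langevin dynamics is the standard diffusion for this task. Its equilibrium is exactly $p$, its coefficients have moderate size, and it converges exponentially fast whenever $p$ satisfies a Poincar\'e inequality. Its drift, however, is $-\nabla f$.

Ensemble methods move $N$ particles together and build the drift from the values of $f$, or of a forward map, at the current positions. The gradient-free forms of the ensemble Kalman sampler \cite{EKS} and of affine invariant Langevin dynamics \cite{ALDI} are of this type, and so is consensus-based sampling \cite{CBS}. They are designed to be correct for Gaussian targets and are approximations otherwise. Localizing the interaction reduces the error \cite{RW}. The multiscale sampler of \cite{PSV} surrounds one particle with fast explorers and recovers Langevin dynamics in a singular limit; see \cite{DV} for a recent error analysis.

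Ding and Li \cite{DL} studied the most direct version of the idea, in which finite differences between neighboring particles replace the gradient in Langevin Monte Carlo. They showed that the resulting iterates have infinite variance, already for a one-dimensional Gaussian. Their remedy is to return to the true gradient at the offending particles. The constrained method tracks $N$ independent Langevin chains up to an ensemble error, and their bound on this error is small only when $N$ is exponential in $d$ and in the inverse step size.

This leaves open whether bias and instability are defects of particular schemes or of the whole approach. Can a finite ensemble that sees only function values be exact, stable and as fast as Langevin dynamics, all at once? We begin by characterizing exactness (Theorem~\ref{thm:class}). The decisive condition is that the noise intensity of a particle, multiplied by the equilibrium density, must not depend on that particle's own value of $f$. The answer then depends on whether the particles are meant to be independent.

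\begin{itemize}
\item For independent ensembles the answer is no, unless $N\ge\exp(\widetilde\Omega(\sqrt d))$. Every gradient-free diffusion with $C^2$ coefficients that preserves $p^{\otimes N}$ has, on some well-conditioned target, a diffusion coefficient of exponentially large relative variance. If its noise is bounded, its spectral gap is exponentially small (Theorem~\ref{thm:unstable}). For schemes that accept a bias, or compute some true gradients, we prove a tradeoff between the bias, the variance of the coefficients and the fraction of gradients (Theorem~\ref{thm:tradeoff}).

\item For dependent ensembles the answer is yes. Let $\omega_l=e^{-f(x_l)}/\sum_je^{-f(x_j)}$, let $\bar x$ be the ensemble mean, and fix $\delta>0$. We introduce the system
\begin{equation}\label{eq:main}
\begin{aligned}
\rd x_i={}&\sum_{l\ne i}\Big[\omega_l\,\frac{x_l-\bar x}{\delta^2}\rd t+\sqrt{2\omega_l}\rd W_l\Big]\\
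&-\frac{1-\omega_i}{N}\,\frac{x_i-\bar x}{\delta^2}\rd t+\sqrt{\frac{2(1-\omega_i)}{N}}\rd W_i',
\end{aligned}
\end{equation}
where the $W_l$ and $W'_i$ are independent Brownian motions in $\RR^d$. At equilibrium, a particle selected with probabilities $\omega_l$ has law exactly $p$, for every $N\ge2$ and $\delta>0$ (Theorem~\ref{thm:exact}). For $L$-smooth $f$ and an explicit $\delta$, the system converges at the Langevin rate up to a universal constant (Theorem~\ref{thm:gap}). Its mean square force is $O(Ld(1+d/N))$, against the bound $Ld$ for the true gradient (Theorem~\ref{thm:force}).
\end{itemize}

To our knowledge, \eqref{eq:main} is the first gradient-free ensemble diffusion with bounded noise that is exact for general targets. Several ingredients are borrowed. A single particle can sample without a gradient if its diffusion coefficient is $e^{f}$ \cite{RS,ERY}; see \cite{BZ} for a related sampler. Theorem~\ref{thm:class} shows that a factor of this kind is unavoidable. The equilibrium density of \eqref{eq:main} is the one that Tjelmeland \cite{Tj} and Neal \cite{Neal} use for discrete chains. What is new is the shared leave-one-out noise, which turns that density into a gradient-free diffusion whose force improves linearly in $N$. Our lower bounds use Gaussian random potentials, an energy test and sequential Gaussian conditioning. These devices come from spin glass theory and also appear in the query lower bounds of Zhou and Suzuki \cite{ZS}.

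The results concern dynamics in continuous time, the level at which the samplers of \cite{EKS,ALDI,PSV} are formulated. The lower bounds therefore do not count evaluations, and they hold however often $f$ is read. They do assume that the coefficients use only the current ensemble. Metropolis corrections, which read $f$ at proposed points, lie outside this class and give exactness by another route \cite{ALPW,SWZ,PZ}. We do not claim that \eqref{eq:main} uses fewer evaluations in total than such chains.

Section~\ref{sec:ingredients} recalls Langevin dynamics and states the condition for exactness. Section~\ref{sec:results} treats independent and tethered ensembles. The proofs are in Section~\ref{sec:proofs}, apart from one lemma that is proved in Appendix~\ref{sec:app}. The letters $c$ and $C$ denote positive universal constants, and $N\ge2$ throughout.

\section{Two main ingredients}\label{sec:ingredients}

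\subsection{Langevin dynamics}
Langevin dynamics is the diffusion $\rd x=-\nabla f(x)\rd t+\sqrt2\rd W$. Suppose that $p$ satisfies the Poincar\'e inequality
\begin{equation}\label{eq:PI}
\mu\Var_p\psi\le\EE_p|\nabla\psi|^2
\end{equation}
for locally Lipschitz $\psi\in L^2(p)$. This holds, for example, if $f$ is $\mu$-strongly convex. Then the law $q^t$ of the diffusion satisfies $\chi^2(q^t\|p)\le e^{-2\mu t}\chi^2(q^0\|p)$.

We also need a standard bound on the force. If $f$ is $L$-smooth, then $p(x-\theta)\ge p(x)e^{\theta\cdot\nabla f(x)-L|\theta|^2/2}$. Integrating in $x$ gives
\begin{equation}\label{eq:subg}
\EE_pe^{\theta\cdot\nabla f}\le e^{L|\theta|^2/2},\qquad\text{and hence}\qquad\EE_p|\nabla f|^2\le Ld .
\end{equation}
For each coordinate $x^\alpha$ we have $\Cov_p(x^\alpha,\partial_\alpha f)=1$. It follows that $\Var_px^\alpha\ge1/L$, and so $\mu\le L$. The rate $\mu$ and the mean square force $Ld$ are our benchmarks.

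\subsection{Gradient-free ensembles and the condition for exactness}
Write $X=(x_1,\dots,x_N)$ and $F=F(X)=(f(x_1),\dots,f(x_N))$. A \emph{gradient-free ensemble dynamics} is a diffusion with generator
\begin{equation}\label{eq:gen}
\cL\varphi=\sum_ib_i(X,F)\cdot\nabla_i\varphi+\sum_{i,j}A_{ij}(X,F):\nabla_i\nabla_j\varphi .
\end{equation}
Here $b$ and $A$ are fixed Borel functions, the same for all targets, and $A$ is a positive semidefinite matrix with $d\times d$ blocks $A_{ij}$.

A law $\Pi$ is \emph{stationary} if the coefficients are locally $\Pi$-integrable and $\int\cL\varphi\rd\Pi=0$ for all $\varphi\in C_c^\infty$. The \emph{spectral gap} is the infimum of $\EE_\Pi[\nabla\varphi^\top A\nabla\varphi]/\Var_\Pi\varphi$ over nonconstant smooth Lipschitz $\varphi$.

Let $\Omega$ be the set of configurations of distinct points. We consider ensemble densities proportional to $\pi(X,F(X))$ for a fixed function $\pi$. For example, $\pi=e^{-\sum_iF_i}$ gives $p^{\otimes N}$.

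\begin{theorem}\label{thm:class}
Let $\pi>0$, $b$ and $A$ be $C^2$ on $\Omega\times\RR^N$, and put $M=\pi A$ and $B=\pi b$. The density $\pi(X,F(X))$ solves the stationary Fokker--Planck equation of \eqref{eq:gen} on $\Omega$ for every smooth $f$ if and only if, for all $i$ and $j$,
\begin{gather}
\partial_{F_i}M_{ii}=0,\label{eq:c1}\\
\partial_{F_i}\partial_{F_j}M_{ij}=0,\qquad
\partial_{F_i}\Big(B_i-2\sum_l\nabla_l\cdot M_{il}\Big)=0,\qquad
\sum_m\nabla_m\cdot\Big(B_m-\sum_l\nabla_l\cdot M_{ml}\Big)=0 .\label{eq:c2}
\end{gather}
In these formulas the spatial derivatives are taken at fixed $F$.
\end{theorem}

The proof is in Section~\ref{sec:pfclass}. Condition \eqref{eq:c1} does not involve the drift. If $A_{ii}$ is nonzero and does not depend on $F$, it forces $\pi$ not to depend on $F_i$. So when the noise is additive, or is shaped by the ensemble covariance, no smooth gradient-free drift preserves $p^{\otimes N}$ for all targets. A better gradient estimator cannot fix this, because the noise itself has to change.

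\section{Dynamics and properties}\label{sec:results}

\subsection{Independent ensembles, the direct approach}
Dynamics that have $p^{\otimes N}$ as a stationary law do exist. Let $\hat f_i$ be any smooth surrogate for $f$ built from $(x_j,F_j)_{j\ne i}$. Then
\[
\rd x_i=-r_i\nabla\hat f_i(x_i)\rd t+\sqrt{2r_i}\rd W_i,\qquad r_i=e^{F_i-\hat f_i(x_i)},
\]
satisfies \eqref{eq:c1}--\eqref{eq:c2}. The factor $r_i$ is an importance weight, and it is moderate only if the other particles predict $f(x_i)$ to within $O(1)$. By \eqref{eq:c1}, every exact independent ensemble carries such a weight. We show that the prediction must fail, even on very regular targets.

For $d\ge3$, define
\[
\cF=\Big\{f\in C^\infty:\ \tfrac12I\preceq\nabla^2f\preceq2I,\ \ \big|f(x)-\tfrac12|x|^2\big|\le d\ \text{ for all }x\Big\},
\qquad
\Delta=\frac{d}{\log^2d\,\log^2(Nd)} .
\]

\begin{theorem}\label{thm:unstable}
Let $b$ and $A$ be $C^2$ on $\Omega\times\RR^N$, and suppose that $p^{\otimes N}$ is stationary for \eqref{eq:gen} for every $f\in\cF$. Put $a=\tr A_{11}$. Then there is $f\in\cF$ such that, under $p^{\otimes N}$,
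\begin{equation}\label{eq:unstable}
\EE a^2\ge c\,e^{c\Delta}\,(\EE a)^2 .
\end{equation}
If $A_{11}\preceq2I$, the spectral gap for this $f$ is at most $Ce^{-c\Delta}$. If $A_{11}\equiv0$, then \eqref{eq:unstable} holds for some $f\in\cF$ with $a=|b_1|$.
\end{theorem}

In particular, a relative variance that is polynomial in $d$ requires $\log(Nd)\ge c'\sqrt d/\log^{3/2}d$, where $c'>0$ depends only on the polynomial. We do not prove that this ensemble size suffices.

One may hope to escape by accepting a bias or, in the spirit of \cite{DL}, by computing the true gradient at selected particles. The next theorem allows both, and it needs no regularity of the coefficients. Let $\cI(X,F)\subset\{1,\dots,N\}$ be any Borel selection rule, and let $b$ and $A$ depend also on $(\nabla f(x_i))_{i\in\cI}$.

\begin{theorem}\label{thm:tradeoff}
Suppose that for each $f\in\cF$ such a dynamics has a stationary law $\Pi_f$, depending measurably on $f$, under which
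\begin{gather*}
\frac1N\sum_i\EE\frac{\tr A_{ii}}{d}\ge1,\qquad
\frac1N\sum_i\EE\Big[\frac{|b_i|^2}{d}+\Big(\frac{\tr A_{ii}}d\Big)^2\Big]\le V,\\
\frac1N\KL(\Pi_f\|p^{\otimes N})\le\beta,\qquad\frac1N\EE|\cI|\le R .
\end{gather*}
Then
\[
V\,(1+\beta+Rd)\ge c\Delta .
\]
\end{theorem}

The first hypothesis fixes the unit of time. Independent Langevin particles have $V\le3$, $\beta=0$ and $R=1$. Now let $N$ be polynomial in $d$, let $V=O(1)$, and let $R=o(1/\log^4d)$. The theorem gives a bias $\beta=\Omega(d/\log^4d)$ per particle. For comparison, ignoring the target and returning standard Gaussians gives $\beta\le2d$.

Both theorems are proved in Section~\ref{sec:pflower}.

\begin{remark}
Up to a constant, each $f\in\cF$ is the posterior potential for a standard Gaussian prior and the scalar forward map $(2f(x)-|x|^2+4d)^{1/2}$, observed to be zero with unit noise. The values of this map carry the same information as those of $f$. So both theorems also cover schemes that read a forward map, as ensemble Kalman methods do.
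\end{remark}

\subsection{Tethered ensembles, a remedy}\label{sec:construction}
A particle can predict the value of $f$ at a close neighbor, but independent particles in high dimension have no close neighbors. We therefore build neighbors into the equilibrium. Let $\phi_\delta$ be the density of $\mathcal N(0,\delta^2I)$, and set
\[
\zeta(X)=\int\prod_i\phi_\delta(x_i-m)\rd m\ \propto\ \exp\Big(-\frac1{2\delta^2}\sum_i|x_i-\bar x|^2\Big).
\]
Following \cite{Tj,Neal}, define
\begin{equation}\label{eq:Pi}
\Pi_l(X)=p(x_l)\zeta(X),\qquad\Pi=\frac1N\sum_l\Pi_l,\qquad\text{so that}\qquad\omega_l\Pi=\frac1N\Pi_l .
\end{equation}
A draw from $\Pi_l$ can be written as
\begin{equation}\label{eq:rep}
x_i=x+\delta(\xi_i-\xi_l),\qquad x\sim p,\quad\xi_1,\dots,\xi_N\sim\mathcal N(0,I),\quad\text{all independent.}
\end{equation}

A motion that keeps $x_l$ fixed preserves $\Pi_l$ as soon as it preserves $\zeta$, and this requires no knowledge of $f$. We use two such motions. The first translates all the other particles together, and the second moves them separately. With $D_l=\sum_{i\ne l}\nabla_i$, the corresponding Dirichlet forms are
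\begin{equation}\label{eq:form}
\cE_l(\varphi)=\EE_{\Pi_l}\Big[|D_l\varphi|^2+\frac1N\sum_{i\ne l}|\nabla_i\varphi|^2\Big],\qquad\cE=\frac1N\sum_l\cE_l .
\end{equation}
Integration by parts in $\cE_l$ never differentiates $p(x_l)$. We have $\nabla_i\log\zeta=-(x_i-\bar x)/\delta^2$ and $D_l\log\zeta=(x_l-\bar x)/\delta^2$. So the generator of $\cE$ in $L^2(\Pi)$ is $\cL=\sum_l\omega_l\cL_l$, where
\begin{equation}\label{eq:Ll}
\cL_l=\Big(D_l+\frac{x_l-\bar x}{\delta^2}\Big)\cdot D_l+\frac1N\sum_{i\ne l}\Big(\nabla_i-\frac{x_i-\bar x}{\delta^2}\Big)\cdot\nabla_i .
\end{equation}
This is the generator of \eqref{eq:main}, which we call \emph{Tethered Ensemble Langevin Dynamics} (TEnLD). Its output $Y_t$ is the particle $x_l(t)$, where the index $l$ is drawn with probabilities $\omega_l(X_t)$.

The diagonal noise blocks are $A_{ii}=(1+1/N)(1-\omega_i)I\preceq2I$, and they satisfy \eqref{eq:c1}. To see the link with Langevin dynamics, expand the weights to first order. The part of the drift that all particles share becomes
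\[
\frac1{\delta^2}\sum_l\omega_l(x_l-\bar x)\approx-\frac1{N\delta^2}\sum_l\big(f(x_l)-f(\bar x)\big)(x_l-\bar x),
\]
which is an ensemble finite-difference estimate of $-\nabla f(\bar x)$. The leave-one-out noise compensates exactly for the error of this estimate.

\subsection{Properties of TEnLD}

\subsubsection{Exactness and convergence}

\begin{theorem}\label{thm:exact}
Let $f$ be locally Lipschitz with $e^{-f}$ integrable, and let $N\ge2$ and $\delta>0$. From every starting point, \eqref{eq:main} has a unique global strong solution. On bounded time intervals, all its moments have bounds that do not depend on $f$. The process is reversible with respect to $\Pi$, and $Y_t\sim p$ whenever $X_t\sim\Pi$.
\end{theorem}

For the quantitative results we take
\begin{equation}\label{eq:delta}
\delta^2=\frac1{24L(d+N)} .
\end{equation}
Given an initial law $q^0$ on $\RR^d$, we start the ensemble from \eqref{eq:rep} with $x\sim q^0$ and a uniformly random $l$.

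\begin{theorem}\label{thm:gap}
Let $f$ be $L$-smooth, let $p$ satisfy \eqref{eq:PI}, and choose $\delta$ by \eqref{eq:delta}. For every $d\ge1$ and $N\ge2$, the spectral gap of TEnLD is at least $c\mu$. Consequently
\[
\chi^2\big(\mathrm{Law}(Y_t)\,\|\,p\big)\le e^{-2c\mu t}\,\chi^2(q^0\|p)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

The bound has no ensemble error and no finite-difference error. On $\cF$, the gap of TEnLD is bounded below by a constant. With the same bound on the noise, Theorem~\ref{thm:unstable} limits every exact independent ensemble to a worst-case gap of $Ce^{-c\Delta}$.

\subsubsection{Size of the force}
Two particles suffice for exactness and for the rate. Additional particles serve to reduce the force.

\begin{theorem}\label{thm:force}
Let $f$ be $L$-smooth and choose $\delta$ by \eqref{eq:delta}. The drift $b_i$ of each particle in \eqref{eq:main} satisfies
\[
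\EE_\Pi|b_i|^2\le CLd\,\Big(1+\frac dN\Big).
\]
\end{theorem}

The three theorems are proved in Section~\ref{sec:pfupper}.

\begin{remark}
The factor $d/N$ cannot be improved for this equilibrium. Take $f=|x|^2/2$ and $L=1$. Consider any dynamics \eqref{eq:gen} with square-integrable coefficients that has $\Pi$ as a stationary law, and whose drift depends only on $F$ and on the differences $x_j-x_{j'}$. Let $\mathsf P$ be the projection onto the span of these differences. In \eqref{eq:rep}, changing the sign of $(I-\mathsf P)x$ preserves the law, the differences and $F$. Testing stationarity against $|x_i|^2/2$ therefore gives $\EE\tr A_{ii}=-\EE[b_i\cdot\mathsf Px_i]$. Since $\EE|\mathsf Px_i|^2\le N-1+2d\delta^2\le N$, we obtain $\EE|b_i|^2\ge(\EE\tr A_{ii})^2/N$.
\end{remark}

\begin{remark}
Up to normalization, both $\Pi$ and $\cE$ are linear in $e^{-f}$. So adding to $f$ a locally Lipschitz function of oscillation $s$ lowers the gap by at most a factor $e^{s}$, however large the derivatives of that function are.
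\end{remark}

\begin{remark}
Exactness can be kept in discrete time. Draw $l$ with probabilities $\omega_l$, and then run the linear diffusion with generator $\cL_l$ for a time $h$. This Gaussian move preserves $\Pi_l$, so by \eqref{eq:Pi} the whole step preserves $\Pi$ for every $h$. The scheme is consistent with \eqref{eq:main} as $h\to0$, and it belongs to the family of chains in \cite{Tj,Neal}. We do not analyze its rate here.
\end{remark}

\section{Proof of theoretical results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:class}}\label{sec:pfclass}
Put $g_i=\nabla f(x_i)$. On functions of $(X,F(X))$, the total derivative in $x_i$ is $\nabla_i+g_i\partial_{F_i}$. Using the symmetry of $M$, the stationary Fokker--Planck equation becomes
\begin{equation}\label{eq:FP}
\begin{aligned}
0={}&\sum_i\nabla^2f(x_i):\partial_{F_i}M_{ii}+\sum_{i,j}g_i^\top(\partial_{F_i}\partial_{F_j}M_{ij})g_j\\
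&-\sum_ig_i\cdot\partial_{F_i}\Big(B_i-2\sum_l\nabla_l\cdot M_{il}\Big)-\sum_i\nabla_i\cdot\Big(B_i-\sum_l\nabla_l\cdot M_{il}\Big).
\end{aligned}
\end{equation}
So the conditions are sufficient.

Conversely, fix $X\in\Omega$ and $f$. By adding small, compactly supported smooth functions that vanish at every $x_i$, we can move $(g_i,\nabla^2f(x_i))_{i\le N}$ through an open set without changing $F$. The right side of \eqref{eq:FP} is a polynomial in these variables, so it vanishes identically. The matrix $\partial_{F_i}M_{ii}$ and the block matrix $(\partial_{F_i}\partial_{F_j}M_{ij})_{i,j}$ are symmetric. Hence \eqref{eq:c1}--\eqref{eq:c2} hold at $(X,F(X))$. Every point of $\Omega\times\RR^N$ arises in this way. \qed

\medskip
The argument shows that the conditions hold at $(X,F(X))$ as soon as \eqref{eq:FP} holds for all small, compactly supported perturbations of $f$. We use this local form below.

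\subsection{Analysis of independent ensembles}\label{sec:pflower}
If $\Delta$ is bounded by a constant, then \eqref{eq:unstable} follows from $\EE a^2\ge(\EE a)^2$, and Theorem~\ref{thm:tradeoff} follows from $V\ge1$. So we assume that $\Delta$ exceeds a large universal constant. Then $d$ is large and $Nd\le e^{\sqrt d}$.

\subsubsection{A family of random potentials}
For a small universal constant $c_1\in(0,1)$, set
\[
k=1600\log(Nd),\qquad\lambda^2=\frac kd\le1,\qquad\sigma=\frac{c_1\sqrt d}{k\sqrt{\log d}},\qquad\tau=e^2(Nd)^{-10}.
\]
Note that $\sigma k\le\sqrt d$ and $\sigma^2\ge\sigma^4k^2/d\ge c\Delta$. Define unit vectors in $\RR^{2^d}$ by
\[
U(x)=\bigotimes_{\alpha=1}^d(\cos\lambda x^\alpha,\sin\lambda x^\alpha),\qquad\langle U(x),U(y)\rangle=K(x-y),\qquad K(z)=\prod_\alpha\cos\lambda z^\alpha .
\]
Equivalently, $K(z)=\EE e^{\mathrm i\theta\cdot z}$ with $\theta$ uniform on $\{\pm\lambda\}^d$.

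Let $\nu$ and $\gamma$ be the standard Gaussian laws on $\RR^{2^d}$ and $\RR^d$. For $J\in\RR^{2^d}$, put
\[
H(x)=\sigma\langle J,U(x)\rangle,\qquad f_J(x)=\tfrac12|x|^2+H(x),\qquad Z_J=\EE_\gamma e^{-H},\qquad p_J=\frac{e^{-H}}{Z_J}\gamma .
\]
We call $x$ and $y$ \emph{close} if $\sum_\alpha\sin^2\big(\lambda(x^\alpha-y^\alpha)\big)<k/80$.

\begin{lemma}\label{lem:field}
For a suitable $c_1$, there is a set $\cG$ with $\nu(\cG)\ge1/2$ such that the following hold.
\begin{enumerate}
\item[(a)] For $J\in\cG$ we have $|H|\le d/300$, $|\nabla H|\le\sqrt d/4$ and $\|\nabla^2H\|\le1/4$ everywhere. In particular $f_J\in\cF$.
\item[(b)] If $x$ and $y$ are not close, then $K$ and its partial derivatives of order at most four are bounded by $\tau$ in absolute value at $x-y$. For each $y$, the points close to $y$ have $\gamma$-measure at most $e^{-d/30}$. For $J\in\cG$, they have $p_J$-measure at most $e^{-d/40}$.
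\item[(c)] For $J\in\cG$ we have $\log Z_J\ge\sigma^2/2-1/N$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{sec:app}. We write $\nu_\cG$ for $\nu$ conditioned on $\cG$.

\subsubsection{Proof of Theorem~\ref{thm:unstable}}
We may assume that $\EE a^2<\infty$ for every $f_J$ with $J\in\cG$, since otherwise \eqref{eq:unstable} holds.

\emph{Step 1: the other particles define a density estimate.}
Fix $X\in\Omega$, and let $J,J'\in\cG$ give the same data $\cD=(x_j,F_j)_{j\ge2}$. By Lemma~\ref{lem:field}(a), every convex combination of $f_J$ and $f_{J'}$ stays in $\cF$ under small, compactly supported perturbations. Only $F_1$ changes along this segment. Condition \eqref{eq:c1} with $\pi=e^{-\sum_iF_i}$ then shows that $e^{-F_1}a$ is constant along it. If $A_{11}\equiv0$, then $M_{1l}\equiv0$ for all $l$, and the second identity in \eqref{eq:c2} gives the same conclusion for $a=|b_1|$.

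Thus $e^{-F_1}a$ is a function of $x_1$ and $\cD$ alone. Let $\hat p_\cD$ be this function normalized to a probability density in $x_1$. Put $\hat p_\cD=\gamma$ if the normalization is impossible, or if no $J\in\cG$ produces $\cD$. Define the test set
\[
\cT=\{x:\ H(x)\le-\sigma^2/2,\ \text{and $x$ is close to none of }x_2,\dots,x_N\}.
\]
For fixed $J\in\cG$, the Cauchy--Schwarz inequality gives
\[
\EE[a|\cD]=\hat p_\cD(\cT)\,\EE[a|\cD]+\EE[a\mathbf 1_{x_1\notin\cT}|\cD]\le\EE[a^2|\cD]^{1/2}\Big(\hat p_\cD(\cT)+p_J(\cT^c)^{1/2}\Big).
\]
A second application yields
\begin{equation}\label{eq:CS}
(\EE a)^2\le2\,\EE a^2\cdot\EE\big[\hat p_\cD(\cT)+p_J(\cT^c)\big].
\end{equation}
We show that the last factor is at most $Ce^{-\sigma^2/8}$ on average over $J\sim\nu_\cG$.

\emph{Step 2: the target lives on $\cT$.}
Under $\nu$ we have $H(x)\sim\mathcal N(0,\sigma^2)$, and tilting by $e^{-H(x)-\sigma^2/2}$ shifts the mean to $-\sigma^2$. By Lemma~\ref{lem:field}(b) and (c), the average of $p_J(\cT^c)$ is therefore at most
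\[
2e\,\mathbb P\big(\mathcal N(-\sigma^2,\sigma^2)>-\sigma^2/2\big)+Ne^{-d/40}\le Ce^{-\sigma^2/8}.
\]

\emph{Step 3: the estimate misses $\cT$.}
Except with probability $N^2e^{-d/40}$, no two of $x_2,\dots,x_N$ are close. On that event, $s=\sigma\sum_{j\ge2}U(x_j)$ satisfies $|s|^2\le(N-1)\sigma^2+1$. By Lemma~\ref{lem:field}(c), the density of $(J,x_2,\dots,x_N)$ with respect to $\nu\otimes\gamma^{\otimes(N-1)}$ is then at most
\[
2\cdot\mathbf 1_\cG\,Z_J^{-(N-1)}e^{-\langle J,s\rangle}\le2e^2\,e^{-\langle J,s\rangle-|s|^2/2}.
\]
At the cost of the factor $2e^2$, we may thus take the $x_j$ to be independent with law $\gamma$, and $J=\tilde J-s$ with $\tilde J\sim\nu$ independent of them.

Fix positions of which no two are close. The data $\cD$ are then equivalent to the values $h_j=\sigma\langle\tilde J,U(x_j)\rangle$. Except with probability $2Ne^{-d}$, all $|h_j|\le d$. The Gram matrix $\mathsf K=(K(x_j-x_{j'}))_{j,j'\ge2}$ satisfies $\|\mathsf K-I\|\le N\tau\le1/2$.

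Let $x$ be close to none of the $x_j$, and put $\mathsf k=(K(x-x_j))_{j\ge2}$. Given $\cD$, the variable $H(x)$ is Gaussian with variance at most $\sigma^2$ and mean
\[
-\sigma\langle s,U(x)\rangle+\mathsf k^\top\mathsf K^{-1}h .
\]
This mean is at most $N\sigma^2\tau+2Nd\tau\le1$ in absolute value. Hence $\mathbb P(H(x)\le-\sigma^2/2\,|\,\cD)\le Ce^{-\sigma^2/8}$. We integrate this bound against $\hat p_\cD$, which depends only on $\cD$, and add the exceptional probabilities. The average of $\hat p_\cD(\cT)$ is then at most $Ce^{-\sigma^2/8}$.

By \eqref{eq:CS}, some $J\in\cG$ satisfies \eqref{eq:unstable}. If $A_{11}\preceq2I$, then $a\le2d$, and \eqref{eq:unstable} gives $\EE a\le Cde^{-c\Delta}$. The $d$ coordinates of $x_1$ have total Dirichlet energy $\EE a$, and each has variance at least $1/2$. This bounds the gap. \qed

\subsubsection{Proof of Theorem~\ref{thm:tradeoff}}
The idea is to test stationarity against $\sum_iH(x_i)$. The noise raises this energy at a definite rate, and the drift knows too little about $\nabla H$ to bring it back down.

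Let $P$ be the law of $(J,X)$ with $J\sim\nu_\cG$ and $X\sim\Pi_{f_J}$. Expectations refer to $P$ unless stated otherwise. Let $\cS$ be the set of particles that are close to no other particle. Put $n=N-|\cS|$ and $s=\sigma\sum_{i\in\cS}U(x_i)$, so that $|s|^2\le N\sigma^2+1$. Let $Q$ be the law under which $X$ has the same marginal $P_X$, while $\tilde J=J+s$ has law $\nu$ and is independent of $X$.

\emph{Step 1: comparison of $P$ and $Q$.}
We expand $\KL(P\|\nu\otimes\gamma^{\otimes N})$ in two ways. Conditioning on $J$ and using Lemma~\ref{lem:field}(c), it is at most
\[
N\beta+2-\EE\sum_iH(x_i)-N\sigma^2/2 .
\]
Conditioning on $X$, it equals
\[
\KL(P_X\|\gamma^{\otimes N})+\KL(P\|Q)-\EE\sum_{i\in\cS}H(x_i)-\EE|s|^2/2 .
\]
Since $|H|\le d/300$, it follows that
\[
\KL(P_X\|\gamma^{\otimes N})+\KL(P\|Q)\le N\beta+3+\frac d{300}\EE n .
\]

Let $n_-$ count the particles that are close to one of smaller index, and let $n_+$ count those close to one of larger index. Then $n\le n_-+n_+$. Revealing the particles in order under $\gamma^{\otimes N}$ gives
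\[
\EE_{\gamma^{\otimes N}}e^{dn_\pm/50}\le\big(1+Ne^{-d/30+d/50}\big)^N\le e .
\]
By Cauchy--Schwarz, $\EE_{\gamma^{\otimes N}}e^{dn/100}\le e$. The variational formula for relative entropy now gives $\KL(P_X\|\gamma^{\otimes N})\ge\frac d{100}\EE n-1$. Therefore
\begin{equation}\label{eq:budget}
\KL(P\|Q)+\frac d{150}\EE n\le N\beta+4 .
\end{equation}

\emph{Step 2: the energy balance.}
Define
\[
v_i=\sigma\big(b_i\cdot\nabla U(x_i)+A_{ii}:\nabla^2U(x_i)\big),\qquad v=\sum_{i\in\cS}v_i,\qquad\rho_i=\Big[\frac{|b_i|^2}d+\Big(\frac{\tr A_{ii}}d\Big)^2\Big]^{1/2}.
\]
The function $\sum_iH(x_i)$ and its derivatives are bounded, and the coefficients are integrable. So stationarity extends to this function by a cutoff, and $\EE\sum_i\langle J,v_i\rangle=0$.

The spectral representation of $K$ gives $\langle U(x_i),v_i\rangle=-\sigma\lambda^2\tr A_{ii}$ and
\[
|v_i|^2=\sigma^2\,\EE_\theta\big[(b_i\cdot\theta)^2+(\theta^\top A_{ii}\theta)^2\big]\le\sigma^2\big(\lambda^2|b_i|^2+3\lambda^4(\tr A_{ii})^2\big)\le3\sigma^2k^2\rho_i^2 .
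\]
The absolute values of the entries of $b_i$ and $A_{ii}$ sum to at most $2d^2\rho_i$. So for distinct $i,j\in\cS$, Lemma~\ref{lem:field}(b) gives
\[
|\langle v_i,v_j\rangle|\le4\sigma^2d^4\tau\rho_i\rho_j,\qquad|\langle U(x_j),v_i\rangle|\le2\sigma d^2\tau\rho_i .
\]
Summing these bounds and using $\sigma k\le\sqrt d$, we obtain
\begin{equation}\label{eq:v}
|v|^2\le4d\sum_i\rho_i^2,\qquad-\langle s,v\rangle\ge\sigma^2\lambda^2\sum_{i\in\cS}\tr A_{ii}-\sum_i\rho_i .
\end{equation}
For $i\notin\cS$ we use two crude bounds. Lemma~\ref{lem:field}(a) gives $|\langle J,v_i\rangle|\le d\rho_i$, and $\sigma^2k\le d$ gives $\sigma^2\lambda^2\tr A_{ii}\le d\rho_i$. Substituting $J=\tilde J-s$ in the stationarity identity, we find
\begin{equation}\label{eq:balance}
\sigma^2kN\le\sigma^2\lambda^2\,\EE\sum_i\tr A_{ii}\le\big|\EE\langle\tilde J,v\rangle\big|+2d\,\EE\sum_{i\notin\cS}\rho_i+\EE\sum_i\rho_i .
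\end{equation}

\emph{Step 3: $v$ is nearly uncorrelated with $\tilde J$.}
Let $\hat v=v/|v|$, with $\hat v=0$ if $v=0$. Given $X$, the vector $\hat v$ is determined by $N+d|\cI|$ linear measurements of $\tilde J$, and the first $N$ of them determine $\cI$. We regard $\langle\tilde J,\hat v\rangle$ as one further measurement, and put $m=N+d|\cI|+1$.

Orthonormalize the measurement vectors in the order in which they are chosen. Under $Q$, each new coordinate of $\tilde J$ is a standard normal $g$ independent of the past, and $\EE e^{g^2/4}=\sqrt2$. There are at most $m$ such coordinates, and $\langle\tilde J,\hat v\rangle^2$ is at most the sum of their squares. Hence
\[
\EE_Q\exp\Big(\frac14\langle\tilde J,\hat v\rangle^2-\frac m2\log2\Big)\le1 .
\]
By the variational formula and \eqref{eq:budget},
\[
\EE\langle\tilde J,\hat v\rangle^2\le4\KL(P\|Q)+2\,\EE m\le CN(1+\beta+Rd).
\]

We now apply Cauchy--Schwarz to the three terms on the right of \eqref{eq:balance}, using $\EE\sum_i\rho_i^2\le NV$. By \eqref{eq:v}, the first is at most $CN\sqrt{dV(1+\beta+Rd)}$. By \eqref{eq:budget}, the second is at most $2d\sqrt{NV\,\EE n}\le CN\sqrt{dV(1+\beta)}$. The third is at most $N\sqrt V$. Therefore $V(1+\beta+Rd)\ge c\sigma^4k^2/d\ge c\Delta$. \qed

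\subsection{Analysis of TEnLD}\label{sec:pfupper}

\subsubsection{Proof of Theorem~\ref{thm:exact}}
Since $0<\omega_l<1$, the functions $\sqrt{\omega_l}$ and $\sqrt{1-\omega_l}$ are smooth in $F$. So the coefficients of \eqref{eq:main} are locally Lipschitz. Uniformly in $f$, the noise coefficients are bounded and the drift grows at most linearly. This gives existence, uniqueness and the moment bounds.

By the integration by parts that led to \eqref{eq:Ll}, $\cL$ is symmetric on $C_c^\infty\subset L^2(\Pi)$, with quadratic form $\cE$. The closure of $\cE$ is a regular Dirichlet form. Its $\Pi$-symmetric diffusion solves the martingale problem for $\cL$, up to its lifetime, from almost every starting point \cite{FOT}. By uniqueness and non-explosion, this diffusion is the solution of \eqref{eq:main}, which is therefore reversible.

Finally, if $X\sim\Pi$ and $g$ is bounded, then \eqref{eq:Pi} gives
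\[
\EE g(Y)=\EE_\Pi\sum_l\omega_lg(x_l)=\frac1N\sum_l\EE_{\Pi_l}g(x_l)=\EE_pg .
\]
This completes the proof. \qed

\subsubsection{Proof of Theorem~\ref{thm:gap}}
The form $\cE_l$ does not move $x_l$, so we have to borrow this motion from the other forms $\cE_i$. That is possible where $p(x_i)\ge c\,p(x_l)$. The following weight selects such configurations, uniformly in the size of $\nabla f$.

\begin{lemma}\label{lem:weight}
Let $z\sim\mathcal N(0,I)$. There is a function $w(x,z)\in[0,6]$, Lipschitz in $x$, such that:
\begin{enumerate}
\item[(a)] $\EE_zw(x,z)=1$ for every $x$;
\item[(b)] $w(x,z)>0$ implies $f(x+\sqrt2\delta z)\le f(x)+2$;
\item[(c)] $\EE_z(u\cdot\nabla_xw)^2\le C\delta^2L^2$ for every unit vector $u$ and almost every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $g=\sqrt2\delta\nabla f(x)$ and $(v,s)=(g,1)/\sqrt{1+|g|^2}$. Define
\[
w_0(x,z)=\mathbf 1_{|z|^2\le4d}\,\min\{1,(s-v\cdot z)_+\},\qquad w=w_0/\EE_zw_0 .
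\]
Write $v=|v|\hat v$ with $|\hat v|=1$. Since $s+|v|\ge1$, we have $s-v\cdot z\ge\min\{1,|\hat v\cdot z|\}$ whenever $\hat v\cdot z\le0$. Moreover $\EE\min\{1,|\hat v\cdot z|\}>0.63$ and $\mathbb P(|z|^2>4d)\le1/4$. The symmetry $z\mapsto-z$ then gives $\EE_zw_0\ge(0.63-0.25)/2>1/6$. This proves (a) and $w\le6$.

If $w_0>0$, then $g\cdot z<1$ and $|z|^2\le4d$. So $f(x+\sqrt2\delta z)-f(x)\le1+4Ld\delta^2\le2$, which is (b).

The map $x\mapsto(v,s)$ is $\sqrt2\delta L$-Lipschitz, and $|\partial_uw_0|\le|\partial_us-\partial_uv\cdot z|$. Hence $\EE_z(\partial_uw_0)^2\le2\delta^2L^2$. Part (c) follows from the quotient rule.
\end{proof}

Fix a smooth Lipschitz function $\varphi$, and abbreviate $\cE_l=\cE_l(\varphi)$ and $\cE=\cE(\varphi)$. In the first two steps we fix $l$ and use the representation \eqref{eq:rep} of $\Pi_l$.

\emph{Step 1: fluctuations given $x_l$.}
We have $\nabla_{\xi_i}\varphi=\delta\nabla_i\varphi$ for $i\ne l$, and $\nabla_{\xi_l}\varphi=-\delta D_l\varphi$. The Gaussian Poincar\'e inequality gives
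\begin{equation}\label{eq:cond}
\EE\Var(\varphi|x)\le N\delta^2\cE_l\le\cE_l/L .
\end{equation}

\emph{Step 2: fluctuations in $x_l$.}
For $i\ne l$, put $w_i=w\big(x,(\xi_i-\xi_l)/\sqrt2\big)$. This is a function of $x_l$ and $x_i$. By Lemma~\ref{lem:weight}, $w_i\Pi_l$ is a probability density, and
\begin{equation}\label{eq:dom}
w_i\Pi_l\le6\,\Pi_l,\qquad w_i\Pi_l\le6e^2\,\Pi_i .
\end{equation}
Let $\bar w=\frac1{N-1}\sum_{i\ne l}w_i$ and $\psi(x)=\EE[\bar w\varphi|x]$. Since $\EE[\bar w|x]=1$ and $\EE[\bar w^2|x]\le6$,
\begin{equation}\label{eq:approx}
\EE\big(\varphi-\psi(x)\big)^2\le7\,\EE\Var(\varphi|x).
\end{equation}

Differentiating in $x$ at fixed $\xi$ translates all the particles. For every $i$, this derivative equals $D_i+\nabla_i$. Since $\EE[\nabla_x\bar w|x]=0$, we get
\[
\nabla\psi(x)=\frac1{N-1}\sum_{i\ne l}\EE\big[w_i(D_i\varphi+\nabla_i\varphi)\,\big|\,x\big]+\Cov(\nabla_x\bar w,\varphi\,|\,x).
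\]
We apply Jensen's inequality to the first term. For the second, we apply Lemma~\ref{lem:weight}(c) in the direction of the covariance vector. This gives
\[
\EE_p|\nabla\psi|^2\le\frac3{N-1}\sum_{i\ne l}\int\big(|D_i\varphi|^2+|\nabla_i\varphi|^2\big)w_i\Pi_l+C\delta^2L^2\,\EE\Var(\varphi|x).
\]
Use the second bound of \eqref{eq:dom} on $|D_i\varphi|^2$ and the first on $|\nabla_i\varphi|^2$. Together with \eqref{eq:cond} and $\delta^2L\le1$, this yields
\[
\EE_p|\nabla\psi|^2\le\frac C{N-1}\sum_{i\ne l}\cE_i+C\cE_l\le C(\cE+\cE_l).
\]
Combining \eqref{eq:PI}, \eqref{eq:cond}, \eqref{eq:approx} and $\mu\le L$, we obtain
\begin{equation}\label{eq:varl}
\Var_{\Pi_l}\varphi\le2\Var_p\psi+2\,\EE(\varphi-\psi)^2\le\frac C\mu(\cE+\cE_l).
\end{equation}

\emph{Step 3: fluctuations between components.}
Let $m_l=\EE_{\Pi_l}\varphi$. For $i\ne l$, integrate the inequality $(m_l-m_i)^2\le2(\varphi-m_l)^2+2(\varphi-m_i)^2$ against $w_i\Pi_l$. By \eqref{eq:dom},
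\[
(m_l-m_i)^2\le C\big(\Var_{\Pi_l}\varphi+\Var_{\Pi_i}\varphi\big).
\]
Hence, by \eqref{eq:varl},
\[
\Var_\Pi\varphi=\frac1N\sum_l\Var_{\Pi_l}\varphi+\frac1{2N^2}\sum_{l,i}(m_l-m_i)^2\le\frac CN\sum_l\Var_{\Pi_l}\varphi\le\frac C\mu\,\cE .
\]
This is the bound on the gap.

By reversibility, $\chi^2(\mathrm{Law}(X_t)\|\Pi)\le e^{-2c\mu t}\chi^2(\mathrm{Law}(X_0)\|\Pi)$. The initialization is a Markov kernel that sends $p$ to $\Pi$, and the output rule is a Markov kernel that sends $\Pi$ to $p$. Neither increases $\chi^2$, and the theorem follows. \qed

\subsubsection{Proof of Theorem~\ref{thm:force}}
Realize $X\sim\Pi$ as $x_i=m+\delta\xi_i$, where $(m,\xi)$ has density
\[
\frac1N\sum_lp(m+\delta\xi_l)\prod_j\phi_1(\xi_j).
\]
Marginally, the $\xi_j$ are independent standard Gaussians. Let $\EE_l$ denote expectation under the $l$-th component, in which $x_l\sim p$ is independent of $\xi$. Then $\EE[\omega_l\,\cdot\,]=N^{-1}\EE_l[\,\cdot\,]$.

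We first bound the weights. Jensen's inequality gives $\omega_l\le N^{-1}\exp\big(N^{-1}\sum_j(F_j-F_l)\big)$. For $j\ne l$ and $z=(\xi_j-\xi_l)/\sqrt2$, smoothness gives $F_j-F_l\le\sqrt2\delta\nabla f(x_l)\cdot z+L\delta^2|z|^2$. By \eqref{eq:subg} and \eqref{eq:delta},
\[
\EE_le^{2(F_j-F_l)}\le\EE e^{6L\delta^2|z|^2}=(1-12L\delta^2)^{-d/2}\le2 .
\]
Another use of Jensen's inequality gives $\EE_l\omega_l^2\le2/N^2$. By Cauchy--Schwarz and \eqref{eq:subg},
\begin{equation}\label{eq:weights}
\EE\sum_l\omega_l^2\le\frac2N,\qquad\EE\sum_l\omega_l^2|\xi_l|^2\le\frac{3d}N,\qquad\EE\sum_l\omega_l|\nabla f(x_l)|^2\le Ld .
\end{equation}

Next let $T=\sum_l\omega_l\xi_l$. At fixed $m$ we have $\nabla_{\xi_l}\cdot T=d\,\omega_l-\delta\omega_l\nabla f(x_l)\cdot(\xi_l-T)$. Gaussian integration by parts in $\xi_l$ gives
\[
\EE[\omega_l\,\xi_l\cdot T]=\EE\big[\omega_l\big(\nabla_{\xi_l}\cdot T-\delta\nabla f(x_l)\cdot T\big)\big].
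\]
Summing over $l$ and using \eqref{eq:weights},
\[
\begin{aligned}
\EE|T|^2&=d\,\EE\sum_l\omega_l^2-\delta\,\EE\sum_l\omega_l\nabla f(x_l)\cdot\big(\omega_l\xi_l+(1-\omega_l)T\big)\\
&\le\frac{2d}N+\delta\sqrt{Ld}\,\Big(\sqrt{3d/N}+\sqrt{\EE|T|^2}\Big).
\end{aligned}
\]
Since $\EE|T|^2$ is finite and $\delta^2Ld\le d/N$, this implies $\EE|T|^2\le Cd/N$.

With $\bar\xi=N^{-1}\sum_j\xi_j$, the drift in \eqref{eq:main} is
\[
b_i=\frac1\delta\Big[T-\bar\xi-\Big(\omega_i+\frac{1-\omega_i}N\Big)(\xi_i-\bar\xi)\Big].
\]
By \eqref{eq:weights} and $\EE|\bar\xi|^2=d/N$, the bracket has mean square at most $Cd/N$. Therefore $\EE|b_i|^2\le Cd/(N\delta^2)\le CLd(1+d/N)$. \qed

\appendix
\section{Proof of Lemma~\ref{lem:field}}\label{sec:app}

\emph{Part (a).}
For $j=0,1,2$, consider under $\nu$ the centered Gaussian process
\[
G_j(x,u)=\frac{(u\cdot\nabla)^jH(x)}{\sigma\lambda^j},\qquad x\in[0,2\pi/\lambda]^d,\quad|u|=1 .
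\]
By periodicity, this range of $x$ is enough. We have $\EE(\theta\cdot u)^{2r}\le(2r-1)!!\,\lambda^{2r}|u|^{2r}$ for every $r\ge1$. So $G_j$ has variance at most $3$, and
\[
\|G_j(x,u)-G_j(x',u')\|_{L^2(\nu)}\le C\big(\lambda|x-x'|+|u-u'|\big).
\]
In the canonical metric, the index set thus has diameter at most $2\sqrt3$, and its covering number at scale $\varepsilon\le2\sqrt3$ is at most $(C\sqrt d/\varepsilon)^{2d}$.

By Dudley's entropy bound and Gaussian concentration \cite{Ver}, there is a universal $C_2\ge1$ such that the convex set
\[
\cG_0=\Big\{J:\ \sup|G_j|\le C_2\sqrt{d\log d}\ \text{ for }j=0,1,2\Big\}
\]
has $\nu(\cG_0)\ge1-e^{-d}$. Take $c_1=1/(4C_2)$. On $\cG_0$ we then have $|H|\le d/(4k)$, $|\nabla H|\le\frac14\sqrt{d/k}$ and $\|\nabla^2H\|\le1/4$. We will choose $\cG\subset\cG_0$.

\emph{Part (b).}
A derivative of order at most four alters at most four factors of $K$, and each altered factor is at most $1$ in absolute value. The other factors obey $|\cos t|\le e^{-(\sin^2t)/2}$. For points that are not close, this gives the bound $e^{-(k/80-4)/2}=\tau$.

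Now fix $y$ and let $x\sim\gamma$. The sum of the standard normal density over any translate of $(\pi/\lambda)\mathbb Z$ is at most $(2\pi)^{-1/2}+\lambda/\pi\le0.72$. So $x^\alpha-y^\alpha$ lies within $1/4$ of $(\pi/\lambda)\mathbb Z$ with probability at most $0.36$. By Hoeffding's inequality, at least $d/2$ coordinates are farther away, except with probability $e^{-2(0.14)^2d}\le e^{-d/30}$. Each such coordinate has $\sin^2\big(\lambda(x^\alpha-y^\alpha)\big)\ge\lambda^2/(4\pi^2)$. The total is then at least $k/(8\pi^2)>k/80$, so $x$ is not close to $y$. The bound for $p_J$ follows because $p_J\le e^{d/150}\gamma$ on $\cG_0$.

\emph{Part (c).}
For $J\in\cG_0$, part (b) gives
\[
|\nabla_J\log Z_J|^2=\sigma^2|\EE_{p_J}U|^2=\sigma^2\,\EE_{p_J\otimes p_J}K(x-y)\le\sigma^2(\tau+e^{-d/40})\le2d\tau .
\]
Since $\cG_0$ is convex, $\log Z_J$ is $\sqrt{2d\tau}$-Lipschitz on it. Extend this function to the whole space with the same Lipschitz constant. By Gaussian concentration, the extension lies within $2d\sqrt\tau\le1/(4N)$ of its mean, except with probability $2e^{-d}$. Let $\cG$ be the part of $\cG_0$ where this holds. Then $\nu(\cG^c)\le3e^{-d}$, and $\log Z_J$ oscillates by at most $1/(2N)$ on $\cG$.

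Finally, $\EE_\nu Z_J=e^{\sigma^2/2}$ and $\EE_\nu Z_J^2\le e^{2\sigma^2}$. Since $\sigma^2\le d/2$ and $N\le e^{\sqrt d}$,
\[
\EE_\nu[Z_J\mathbf 1_\cG]\ge e^{\sigma^2/2}-\sqrt3\,e^{\sigma^2-d/2}\ge e^{\sigma^2/2-1/(2N)} .
\]
So the supremum of $\log Z_J$ over $\cG$ is at least $\sigma^2/2-1/(2N)$. The oscillation bound now gives (c). \qed

\end{document}
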